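# The Exact Worst-Case Regret of Determinised Policies in MDPs with Imprecise Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov Decision Process (MDP) with imprecise rewards, the policy that minimizes the maximum regret is usually stochastic. It can be *determinised* by keeping its most probable action in each state. Alizadeh, Traversi and Osmani showed that the resulting maximum regret can approach twice that of the best deterministic policy, and left the highest possible ratio open. We prove that, with $N$ states, $m$ actions and discount factor $\gamma$, the supremum of this ratio is exactly
$$m\left(\frac{m-\gamma}{1-\gamma}\right)^{N-1}$$
whenever $N(m-1)\ge2$. Restricting the rewards to independent intervals lowers this value by at most one. We also give the exact ratio when $k$ actions are kept per state, and the exact ratio in terms of the number $n$ of states that offer a choice. Finally, we find the best rounding rules that know the transitions but not the rewards. For interval rewards, the optimal ratio is $n(m-1)+1$ for deterministic rules and $2$ for randomised rules.

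**Keywords:** Markov Decision Process, Minimax Regret, Imprecise Rewards, Deterministic Policy, Rounding, Worst-Case Analysis

## 1. Introduction

Markov Decision Processes model sequential decisions in a random environment. Their rewards are often known only to lie in a given set. The *minimax regret* criterion then selects a policy whose loss against the best policy for the true rewards is smallest in the worst case [2, 3]. Such a policy is generally stochastic, whereas many applications need one action per state.

Ahmed et al. [4] compute approximate deterministic policies from sampled models. Alizadeh, Traversi and Osmani [1] give an exact branch-and-bound algorithm. They compare its output with the *determinised policy*, which takes the most probable action of the optimal stochastic policy in every state. On their three-state Trident instance, the ratio between the two maximum regrets tends to $2$ [1, Lemma 2], and one of their random instances reaches $2.76$. They state that the highest possible ratio is unknown. We are not aware of a later bound on it.

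Related results come from robust optimization. For interval data, an optimal solution for the midpoint scenario is a 2-approximation of the minimax regret, as shown by Kasperski and Zieliński [5] and extended by Conde [6]. Mastin et al. [7] bound the gap between the optimal deterministic and randomised regrets of combinatorial problems. Recent hardness results appear in [8, 9]. These works do not bound the regret of the determinised policy. Peng [10] studies the rounding of policies, but for known rewards and an additive loss.

In this paper we answer the question of [1]. Let $K=(m-\gamma)/(1-\gamma)$.

- With $N$ states and $m$ actions, the worst ratio is exactly $mK^{N-1}$. The same formula with $m/k$ in place of $m$ holds when $k$ actions are kept per state (Theorem 1).
- With $n$ states that offer a choice, the worst ratio is exactly $K^n$, even for interval rewards. If every trajectory makes at most $n$ choices, it is exactly $m^n$ (Theorem 2).
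- No deterministic rule that reads only the action probabilities does better. With access to the transitions, the optimal ratio falls to $n(m-1)+1$, and randomisation lowers it to $2$ for interval rewards (Theorem 3).

In all our counterexamples the optimal stochastic policy is unique, and Theorems 1 and 2 do not exploit ties between actions.

Section 2 fixes the notation. Section 3 describes two rounding rules and their guarantees. Section 4 determines the worst case of the determinised policy, and Section 5 proves that each of the three rules is optimal in its class.

## 2. Preliminaries

**Markov Decision Process.** We consider a finite set $S$ of $N$ states, action sets $A(s)$ of size at most $m$, transition probabilities $P(s'|s,a)$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\beta$. We call these data the *dynamics*. A *decision state* is a state with at least two actions, and $n$ is the number of decision states. Policies are stationary, and $e=(s,a)$ denotes a state-action pair.

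The *visitation frequency* of a policy $\pi$ is $f^\pi(s,a)=\sum_{t\ge0}\gamma^t\Pr^\pi(S_t=s,A_t=a)$. The visitation frequencies form the polytope $\mathcal F$ of nonnegative solutions of
$$\sum_a g(s,a)=\beta(s)+\gamma\sum_{s',a'}P(s|s',a')\,g(s',a')\qquad(s\in S).\tag{1}$$
This polytope is the convex hull of the frequencies of the deterministic policies, and a frequency determines its policy on the states that it visits [12, Section 6.9].

For a deterministic policy $\tau$, the columns of (1) indexed by the pairs $(s,\tau(s))$ form the invertible matrix $I-\gamma P_\tau^\top$. Hence a point of $\mathcal F$ is determined by its other coordinates, and $\dim\mathcal F\le n(m-1)$.

**MDPs with Imprecise Rewards.** An IRMDP consists of dynamics and a polytope $\mathcal R$ of reward vectors. We say that $\mathcal R$ is a *box* if it is a product of intervals, some of which may be points.

**Minimax Regret.** The regret and the maximum regret of $f\in\mathcal F$ are
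$$R(f,r)=\max_{g\in\mathcal F}r\cdot(g-f),\qquad MR(f)=\max_{r\in\mathcal R}R(f,r).$$
We write $MR(\pi)$ for $MR(f^\pi)$. Let $V_r$ be the optimal value function for $r$, and put
$$\Delta_r(s,a)=V_r(s)-r(s,a)-\gamma\sum_{s'}P(s'|s,a)V_r(s')\ \ge 0 .$$
Equation (1) gives $R(f,r)=\Delta_r\cdot f$. Consequently, for $f,g\in\mathcal F$,
$$g\le Cf\ \text{ coordinatewise}\quad\Longrightarrow\quad MR(g)\le C\,MR(f).\tag{2}$$

**Limited stochastic and determinised policies.** Following [1], a policy is *limited stochastic of cardinality $k$* if it uses at most $k$ actions in each state. Let $\mathrm{OPT}_k$ be the least maximum regret of such a policy, and $\mathrm{OPT}$ the least maximum regret of any policy. Thus $\mathrm{OPT}\le\mathrm{OPT}_k\le\mathrm{OPT}_1$.

The *$k$-truncation* of a policy keeps the $k$ most probable actions of each state and renormalises their probabilities. If $\hat\pi$ is the $k$-truncation of an optimal stochastic policy, its *value ratio* is
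$$VR_k=\frac{MR(\hat\pi)}{\mathrm{OPT}_k}.$$
For $k=1$, $\hat\pi$ is the determinised policy and $VR_1$ is the ratio studied in [1]. Suprema of ratios range over instances with a positive denominator, over optimal stochastic policies, and over ways of breaking ties.

## 3. Finding a deterministic policy by splitting

Determinisation treats each state separately. An alternative is to write the visitation frequency as a convex combination of frequencies of deterministic policies, and to select one of them. Such a *splitting* exists by Carathéodory's theorem, and Feinberg and Rothblum [11] give an efficient algorithm for it. Figure 1 recalls a standard version, which needs one policy evaluation per iteration and never reads the rewards.

```
Algorithm: splitting a visitation frequency f
g := f
while g is not zero do
    choose a deterministic policy σ with g(s,σ(s)) > 0
        in every state s where g(s,·) is not zero
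    w := min { g(e) / f^σ(e) : f^σ(e) > 0 }
    record (σ, w)
    g := g − w f^σ
```

Fig. 1. The *heaviest rule* returns a recorded policy of largest weight. The *sampling rule* returns each recorded policy with probability equal to its weight.

**Proposition 1.** *Let $L=n(m-1)+1$. The algorithm records at most $L$ pairs $(\sigma_j,w_j)$, with $w_j>0$, $\sum_jw_j=1$ and $f=\sum_jw_jf^{\sigma_j}$. Moreover:*

*(a) the heaviest rule returns a policy of maximum regret at most $L\cdot MR(f)$;*

*(b) if $\mathcal R$ is centrally symmetric, for instance a box, then $\sum_jw_jMR(\sigma_j)\le2\,MR(f)$.*

*Proof.* Let $\theta$ be one minus the sum of the weights recorded so far. The vector $g$ is nonnegative and satisfies (1) with $\theta\beta$ in place of $\beta$, so its total mass is $\theta/(1-\gamma)$. While $g\ne0$, we therefore have $\theta>0$ and $g/\theta\in\mathcal F$.

The states with $g(s,\cdot)\neq0$ include the support of $\beta$ and all successors of pairs in the support of $g$. Hence the support of $f^\sigma$ is contained in that of $g$, and $w>0$. Each iteration strictly reduces the support of $g$. So either $g$ becomes zero, or the dimension of the smallest face of $\mathcal F$ containing $g/\theta$ drops. The algorithm thus stops after at most $L$ iterations, with $\theta=0$.

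(a) The largest weight is at least $1/L$, so the corresponding policy satisfies $f^{\sigma_j}\le Lf$. Apply (2).

(b) We use the symmetry argument behind the midpoint bound of [5, 6]. Let $r_0$ be the centre of $\mathcal R$. Then $\|x\|=\max_{r\in\mathcal R}(r-r_0)\cdot x$ is a seminorm, and
$$MR(f)=\max_{g\in\mathcal F}\big[r_0\cdot(g-f)+\|g-f\|\big].\tag{3}$$
Put $x_j=f-f^{\sigma_j}$. The triangle inequality gives $MR(\sigma_j)\le MR(f)+r_0\cdot x_j+\|x_j\|$. Taking $g=f^{\sigma_j}$ in (3) gives $\|x_j\|\le MR(f)+r_0\cdot x_j$. Therefore
$$MR(\sigma_j)\le2MR(f)+2r_0\cdot x_j .$$
Averaging proves the claim, because $\sum_jw_jx_j=0$. $\square$

## 4. Theoretical analysis of the determinised policy

We first bound how much truncation can increase a visitation frequency. We then give dynamics that approach this bound, and finally choose rewards that turn the whole increase into regret.

For $0<p\le1$ and $0\le\varepsilon\le1$, define
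$$\kappa_\varepsilon(p)=\frac{1/p-\gamma(1-\varepsilon)}{1-\gamma(1-\varepsilon)},\qquad \kappa(p)=\kappa_0(p).$$
Note that $\kappa(1/m)=K$ and $\kappa_1(p)=1/p$.

### 4.1. An upper bound

The next proposition is in the spirit of entrywise perturbation bounds for Markov chains [13], but it assumes an inequality in one direction only.

**Proposition 2.** *Suppose that $\pi(s,a)\ge p\,\pi'(s,a)$ for all $(s,a)$. Then $f^{\pi'}\le Cf^\pi$ for each of the following constants:*

*(i) $C=\kappa(p)^n$;*

*(ii) $C=\kappa(p)^{N-1}/p$;*

*(iii) $C=p^{-H}$, if every trajectory makes at most $H$ visits to decision states.*

*Proof.* Fix a pair $e$. For a policy $\mu$, let $W^\mu(x)$ be the expected discounted number of uses of $e$ from state $x$, and let $Q^\mu$ be the corresponding state-action function. Then $f^\mu(e)=\beta\cdot W^\mu$.

We turn $\pi$ into $\pi'$ one state at a time. Suppose that the current policy $\mu$ still agrees with $\pi$ at $s$, and let $\mu'$ be obtained by using $\pi'$ at $s$. Start $\mu'$ from $s$, and let $T\in\{1,2,\dots,\infty\}$ be its first return time to $s$. Let $b\ge0$ be the expected discounted number of uses of $e$ before $T$, and let $q=\mathbb E[\gamma^T]\le\gamma$. Then $W^{\mu'}(s)=b/(1-q)$.

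Write $\mu(s,\cdot)=p\,\pi'(s,\cdot)+\nu$, where $\nu\ge0$ has mass $1-p$. Since $\mu$ and $\mu'$ agree outside $s$,
$$W^\mu(s)=p\big(b+qW^\mu(s)\big)+\sum_a\nu(a)Q^\mu(s,a).\tag{4}$$
Dropping the last sum gives $W^\mu(s)\ge pb/(1-pq)$. Since $(1/p-q)/(1-q)$ is nondecreasing in $q$,
$$W^{\mu'}(s)\le\frac{1/p-q}{1-q}\,W^\mu(s)\le\kappa(p)\,W^\mu(s).\tag{5}$$

Suppose in addition that $s$ minimizes $W^\mu$ over $S$. Then $Q^\mu(s,a)\ge\gamma W^\mu(s)\ge qW^\mu(s)$ for every $a$. Now (4) gives $W^\mu(s)\ge pb+qW^\mu(s)$, that is,
$$W^{\mu'}(s)\le W^\mu(s)/p.\tag{6}$$

From a state $x\ne s$, the two policies behave identically until they reach $s$. Hence $W^\mu(x)=b_x+q_xW^\mu(s)$ and $W^{\mu'}(x)=b_x+q_xW^{\mu'}(s)$, with the same $b_x,q_x\ge0$. The factors in (5) and (6) are at least one, so these bounds extend to every state.

For (i), apply (5) at each decision state. For (ii), begin with a state minimizing $W^\pi$ and apply (6), then apply (5) at the other $N-1$ states. For (iii), the probability of each finite state-action history under $\pi'$ is at most $p^{-H}$ times its probability under $\pi$. $\square$

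The $k$ most probable actions of a state carry probability at least $k/m$. Proposition 2 therefore applies to a policy and its $k$-truncation with $p=k/m$. By (2) and $\mathrm{OPT}\le\mathrm{OPT}_k$, each of its constants is an upper bound on $VR_k$.

### 4.2. Two families of counterexamples

We use lazy versions of the chains familiar from lower bounds on exploration [14]. Fix $0<\varepsilon\le1$. Both families have decision states $s_1,\dots,s_n$ with actions $a_1,\dots,a_m$, and both start at $s_1$.

The *Reset chain* has no other state, so $N=n$.

- The actions $a_1,\dots,a_k$, where $k<m$, are *forward*. At $s_i$ with $i<n$, they move to $s_{i+1}$ with probability $\varepsilon$ and otherwise stay. At $s_n$ they always stay.
- All other actions move to $s_1$.

The *Exit chain* also has a set $\mathcal T$ of absorbing states, each with one action.

- Only $a_1$ is forward, so $k=1$. At $s_i$ it stays with probability $1-\varepsilon$. Otherwise it moves to $s_{i+1}$, or into $\mathcal T$ if $i=n$.
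- All other actions move into $\mathcal T$. The distributions with which $\mathcal T$ is entered are chosen in Lemma 2.

Let $\pi_p$ spread probability $p$ evenly over the forward actions and $1-p$ evenly over the others, at every $s_i$. If $k/m<p<1$, the $k$-truncation of $\pi_p$ is $\pi_1$, whatever the tie-breaking. Put $e_0=(s_n,a_1)$.

**Lemma 1.** *For $0<p\le1$, the ratio $f^{\pi_1}(e_0)/f^{\pi_p}(e_0)$ equals $\kappa_\varepsilon(p)^{n-1}/p$ in the Reset chain and $\kappa_\varepsilon(p)^n$ in the Exit chain.*

*Proof.* Let $d_i=\sum_af^{\pi_p}(s_i,a)$ and $\alpha_p=\gamma p\varepsilon/(1-\gamma p(1-\varepsilon))$. Then $\alpha_1/\alpha_p=\kappa_\varepsilon(p)$.

In the Reset chain, $\sum_id_i=1/(1-\gamma)$. For $n\ge2$, equation (1) at $s_1$ reads $d_1=1+\gamma p(1-\varepsilon)d_1+\gamma(1-p)/(1-\gamma)$. Together with (1) at the other states, this gives
$$d_1=\frac{1-\gamma p}{(1-\gamma)(1-\gamma p(1-\varepsilon))},\qquad d_i=\alpha_pd_{i-1}\ \ (1<i<n),\qquad d_n=\frac{\gamma p\varepsilon}{1-\gamma p}\,d_{n-1}.$$
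Thus $d_n=\alpha_p^{n-1}/(1-\gamma)$, which also holds for $n=1$. The first claim follows from $f^{\pi_p}(e_0)=pd_n/k$.

In the Exit chain, $d_1=\alpha_p/(\gamma p\varepsilon)$ and $d_i=\alpha_pd_{i-1}$ for $1<i\le n$. Hence $f^{\pi_p}(e_0)=pd_n=\alpha_p^n/(\gamma\varepsilon)$. $\square$

### 4.3. Polytopes of rewards

The rewards must make $\pi_p$ the unique optimal policy and must penalise $e_0$. They must also make some deterministic policy almost as good as $\pi_p$, which is the role of the third action of the Trident in [1].

**Proposition 3.** *Suppose that every state has $m$ actions, that $N(m-1)\ge2$, and that $f\in\mathcal F$ is strictly positive. Fix a pair $e_0$ and $\delta>0$. There is a polytope $\mathcal R$ for which $f$ is the unique minimizer of $MR$ and*
$$\mathrm{OPT}=1,\qquad\mathrm{OPT}_1\le1+\delta,\qquad MR(g)\ge\frac{g(e_0)}{f(e_0)}\quad(g\in\mathcal F).$$

*Proof.* Choose a deterministic policy $\tau$ that does not use $e_0$. Let $E$ be the set of pairs $(s,a)$ with $a\ne\tau(s)$, and let $\mathbf 1_E$ be its indicator vector. Define the continuous function $h(y)=\max_{g\in\mathcal F}y\cdot(g-f)$.

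Since $f>0$, the polytope $\mathcal F$ has dimension $N(m-1)\ge2$ and contains $f$ in its relative interior. Choose a nonzero vector $\ell$ parallel to $\mathcal F$ and orthogonal to $f^\tau-f$. Then $h(\ell)>0$ and $h(-\ell)>0$. For a small $t>0$, let $\mathcal R$ be the convex hull of the vectors
$$r_e=-\frac{\mathbf 1_{\{e\}}}{f(e)}\quad(e\in E),\qquad r_\pm=\frac{\pm\ell+t\mathbf 1_E}{h(\pm\ell+t\mathbf 1_E)}.$$
The scenarios $r_e$ are a weighted form of the one-scenario-per-item example of [7].

Each of these generators $r$ has $h(r)=1$. For $r_e$, this holds because $f^\tau(e)=0$. Hence $R(g,r)=1+r\cdot(f-g)$ for every generator. As regret is convex in $r$,
$$MR(g)=1+\max_{r\text{ a generator}}r\cdot(f-g).\tag{7}$$
In particular, $MR(f)=1$, and $MR(g)\ge g(e)/f(e)$ for all $e\in E$, including $e_0$.

Suppose that $MR(g)\le1$. Then $g\le f$ on $E$. By (7), we also have $(\pm\ell+t\mathbf 1_E)\cdot(g-f)\ge0$. Adding these two inequalities gives $\mathbf 1_E\cdot(g-f)\ge0$. So $g=f$ on $E$, and therefore $g=f$.

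Finally, $r_e\cdot(f-f^\tau)=-1$, while
$$r_\pm\cdot(f-f^\tau)=\frac{t\,\mathbf 1_E\cdot f}{h(\pm\ell+t\mathbf 1_E)}\longrightarrow0\qquad(t\to0).$$
By (7), $MR(\tau)\le1+\delta$ for small $t$. $\square$

### 4.4. Boxes of rewards

For boxes we take $k=1$ and reduce both chains to a single choice among $L=n(m-1)+1$ alternatives.

List the non-forward pairs of the decision states as $e_1,\dots,e_{L-1}$. For $e_j=(s_i,a)$ with $j\ge1$, let $f^j$ be the frequency of a deterministic policy that is forward at $s_1,\dots,s_{i-1}$ and takes $a$ at $s_i$. Such a policy never reaches $s_{i+1}$. Put $f^0=f^{\pi_1}$.

Every deterministic policy has one of the frequencies $f^0,\dots,f^{L-1}$. Also, $f^j(e_j)>0$ and $f^j(e_l)=0$ for $l\ne j$. Hence $\mathcal F$ is a simplex, and each $g\in\mathcal F$ has the unique convex representation
$$g=\sum_j\lambda_jf^j,\qquad\lambda_j=\frac{g(e_j)}{f^j(e_j)}.\tag{8}$$

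For a polytope $X\subset\mathbb R^L$ and a probability vector $\lambda$, define
$$M_X(\lambda)=\max_{x\in X}\Big(\max_jx_j-\lambda\cdot x\Big).$$
We write $M_X[j]$ when $\lambda$ is concentrated on $j$. If $X$ is the set of value vectors $(r\cdot f^j)_j$ with $r\in\mathcal R$, then $MR(\sum_j\lambda_jf^j)=M_X(\lambda)$. Whenever this identity holds for all $\lambda$, we say that $\mathcal R$ *realises* $X$.

**Lemma 2.** *(a) In the Reset chain, every box $Y\subset\mathbb R^L$ is realised by a box of rewards.*

*(b) Given $G^1,\dots,G^J\in\mathbb R^L$, there is an Exit chain with $J+1$ absorbing states in which every set $Y+\sum_{i\in I}[0,1]\,G^i$, with $Y$ a box and $I\subseteq\{1,\dots,J\}$, is realised by a box of rewards.*

*Proof.* (a) If $Y=\prod_jY_j$, let $r(e_j)$ range over $Y_j/f^j(e_j)$ and set all other rewards to zero.

(b) Adding a multiple of the all-ones vector to a value vector changes no regret, so we may assume that $G^i\ge0$. Under $f^j$, the set $\mathcal T=\{t_0,\dots,t_J\}$ is entered only through $e_j$. Its total frequency $q_j>0$ does not depend on the entry distribution.

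Choose $D>0$ with $\sum_iG^i_j\le Dq_j$ for all $j$. When $e_j$ leads into $\mathcal T$, let it enter $t_i$ with probability $G^i_j/(Dq_j)$ for $i\ge1$, and $t_0$ otherwise. A reward $\theta D$ at $t_i$ then adds $\theta G^i_j$ to the value of $f^j$. Give $t_i$ the interval $[0,D]$ for $i\in I$, and choose all other rewards as in (a). $\square$

**Lemma 3.** *Let $w\in\mathbb R^L$ be a strictly positive probability vector, with $L\ge3$, and let $\delta>0$. In each of the following cases there is a set $X$ such that $w$ is the unique minimizer of $M_X$, $M_X(w)\ge1$, and $M_X[0]\ge1/w_0$:*

*(a) $X$ is a box, and $M_X[1]\le1/(1-w_0)+\delta$;*

*(b) $X$ is the sum of a box and two segments, $M_X[1]\le1+\delta$, and $\sum_jw_jM_X[j]\ge2$.*

*Proof.* We partition the alternatives into groups. Let $\bar\lambda$ be the vector of group masses of $\lambda$, and put $u=\bar w$. We first construct a set $Z$ of vectors that are constant on each group, and we write these vectors with one coordinate per group. With $\varphi_i(\bar\lambda)=\max_{x\in Z}(x_i-\bar\lambda\cdot x)$, we require that, for some $c>0$,
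$$\varphi_i(u)=1\ \text{ for every group }i,\qquad\max_i\varphi_i(\bar\lambda)\ge1+c\|\bar\lambda-u\|_\infty .\tag{9}$$

*The set $Z$ in case (a).* Take the groups $\{0\}$ and $\{1,\dots,L-1\}$, and let
$$Z=\{(\xi,0):-1/u_0\le\xi\le1/u_1\}.$$
Then $\varphi_0=\bar\lambda_1/u_1$ and $\varphi_1=\bar\lambda_0/u_0$, so (9) holds with $c=1$. Moreover $M_Z[0]=1/w_0$ and $M_Z[1]=1/(1-w_0)$.

*The set $Z$ in case (b).* Take the groups $\{0\}$, $\{1\}$ and $\{2,\dots,L-1\}$, and fix $0<t<\min\{u_0,u_2,\delta\}$. Let $Z$ be the convex hull of
$$x^1=\Big(1-\frac1{u_0},\,1,\,1\Big),\qquad x^2=\Big(1,\,-t,\,\frac{tu_1-u_0}{u_2}\Big),$$
$$x^3=\Big(\frac{tu_1-u_2}{u_0},\,-t,\,1\Big),\qquad x^4=\Big(1-\frac{(1+t)u_1}{u_0},\,1,\,\frac{tu_1-u_0}{u_2}\Big).$$
Since $x^4=x^1+x^2-x^3$, the set $Z$ is a parallelogram, hence a translate of a sum of two segments. It lies in the plane $u\cdot x=0$, and each coordinate has maximum $1$ on it. This proves the first part of (9).

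The point $-tx^1$ lies in this plane and has middle coordinate $-t$. Its coordinate $t(1/u_0-1)$ lies strictly between $x^3_0<0$ and $x^2_0=1$. So $-tx^1$ lies strictly between $x^2$ and $x^3$. The origin lies strictly between $x^1$ and $-tx^1$, and is therefore interior to the triangle $x^1x^2x^3$.

A nonzero vector $y$ whose coordinates sum to zero is not a multiple of $u$, so it defines a nonzero linear form on the plane. Thus $\max_{l\le3}y\cdot x^l>0$. By homogeneity and compactness, this maximum is at least $c\|y\|_\infty$ for some $c>0$. Each $x^l$ has largest coordinate $1$, so
$$\max_i\varphi_i(\bar\lambda)\ge1+\max_{l\le3}(u-\bar\lambda)\cdot x^l\ge1+c\|\bar\lambda-u\|_\infty .$$
This completes (9). Evaluating at the vertices gives
$$M_Z[0]\ge\frac1{u_0},\qquad M_Z[1]=1+t,\qquad M_Z[j]\ge1-x^2_2=\frac{1-(1+t)u_1}{u_2}\quad(j\ge2).$$
It follows that $\sum_jw_jM_Z[j]\ge2$.

*Making the minimizer unique.* In both cases, choose $0<\eta<c\min_j(1-w_j)$ and put
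$$X=Z+Y,\qquad Y=\prod_j\Big[-\eta,\ \frac{\eta w_j}{1-w_j}\Big].$$
The maximum of $y_j-\lambda\cdot y$ over $Y$ is reached with $y_j$ at its upper end and all other coordinates at their lower ends. If $i(j)$ denotes the group of $j$, this gives
$$M_X(\lambda)=\max_j\Big[\varphi_{i(j)}(\bar\lambda)+\eta\,\frac{1-\lambda_j}{1-w_j}\Big].\tag{10}$$
In particular, $M_X(w)=1+\eta$.

Let $\lambda\ne w$ and $d=\|\bar\lambda-u\|_\infty$. If $d=0$, any $j$ with $\lambda_j<w_j$ contributes more than $1+\eta$ to (10). If $d>0$, take a group $i$ with $\varphi_i(\bar\lambda)\ge1+cd$. Since $\bar\lambda_i-u_i\le d$, this group contains some $j$ with $\lambda_j-w_j\le d$. That $j$ contributes at least
$$1+cd+\eta-\frac{\eta d}{1-w_j}>1+\eta .$$
So $w$ is the unique minimizer.

As $0\in Y$, we have $M_X\ge M_Z$, which preserves the lower bounds. As $M_X[1]\to M_Z[1]$ when $\eta\to0$, the upper bounds hold for small $\eta$. $\square$

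### 4.5. The exact ratios

**Theorem 1.** *Let $1\le k<m$, $N(m-1)\ge2$ and $0<\gamma<1$. Over all IRMDPs with $N$ states, at most $m$ actions per state and discount factor $\gamma$,*
$$\sup VR_k=\frac mk\left(\frac{m/k-\gamma}{1-\gamma}\right)^{N-1}.$$
*In particular, $\sup VR_1=mK^{N-1}$. Over the instances whose reward set is a box,*
$$mK^{N-1}-1\ \le\ \sup VR_1\ \le\ mK^{N-1}.$$
*With a box and deterministic transitions, we still have $\sup VR_1\ge m^N-1$.*

*Proof.* The upper bounds follow from Proposition 2(ii) and (2).

For the lower bounds, take the Reset chain and $k/m<p<1$. The frequency $f^{\pi_p}$ is strictly positive. Proposition 3 makes $\pi_p$ the unique optimal policy, with $1\le\mathrm{OPT}_k\le1+\delta$. Its $k$-truncation is $\pi_1$, so Lemma 1 gives
$$VR_k\ge\frac{\kappa_\varepsilon(p)^{N-1}}{p\,(1+\delta)}.$$
Let $\delta\to0$, $\varepsilon\to0$ and $p\to k/m$.

For boxes, take $k=1$ and let $w$ be the vector of coordinates (8) of $f^{\pi_p}$. It is strictly positive, and $1/w_0=\kappa_\varepsilon(p)^{N-1}/p$ by Lemma 1. Lemmas 3(a) and 2(a) give a box for which $\pi_p$ is the unique optimal policy and
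$$VR_1\ge\frac{M_X[0]}{M_X[1]}\ge\frac{1/w_0}{1/(1-w_0)+\delta}.$$
The last expression tends to $1/w_0-1$ as $\delta\to0$. Letting $\varepsilon\to0$ and $p\to1/m$ gives $mK^{N-1}-1$. If we keep $\varepsilon=1$ instead, the transitions are deterministic and the limit is $m^N-1$. $\square$

When only decision states are counted, boxes are exactly as bad as general polytopes.

**Theorem 2.** *Let $n(m-1)\ge2$ and $0<\gamma<1$, and consider IRMDPs with at most $m$ actions per state. The following hold both for general polytopes and for boxes.*

*(a) Over the instances with $n$ decision states, $\sup VR_1=K^n$.*

*(b) Over the instances in which every trajectory makes at most $n$ visits to decision states, $\sup VR_1=m^n$.*

*Proof.* The upper bounds follow from Proposition 2(i) and (iii), together with (2).

Take the Exit chain and $1/m<p<1$. Let $w$ be the vector of coordinates (8) of $f^{\pi_p}$. It is strictly positive and does not depend on how $\mathcal T$ is entered. By Lemma 1, $1/w_0=\kappa_\varepsilon(p)^n$. Lemmas 3(b) and 2(b) give an Exit chain with three absorbing states, and a box, for which $\pi_p$ is the unique optimal policy and
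$$\frac{MR(\pi_1)}{\mathrm{OPT}_1}\ge\frac{\kappa_\varepsilon(p)^n}{1+\delta}.\tag{11}$$
The determinised policy is $\pi_1$. For (a), let $\delta\to0$, $\varepsilon\to0$ and $p\to1/m$. For (b), keep $\varepsilon=1$, so that no decision state is visited twice, and let $\delta\to0$ and $p\to1/m$. $\square$

The Trident makes one choice among three actions. By Theorem 2(b), the worst ratio for such instances is $3$ rather than $2$. For three states, three actions and $\gamma=0.95$, Theorem 1 gives $3\cdot41^2=5043$.

## 5. Comparison with other rounding rules

A *rounding rule* receives an optimal stochastic policy, but not the reward set, and returns a deterministic policy. Its *ratio* is the supremum of $MR(\text{output})/\mathrm{OPT}_1$. For a randomised rule, the numerator is the expected maximum regret, so the adversary chooses the rewards after seeing the policy drawn.

**Theorem 3.** *Consider IRMDPs with $n$ decision states, at most $m$ actions per state, discount factor $\gamma$ and a box of rewards, where $n(m-1)\ge2$. The least ratio in each class of rules is as follows.*

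| Class of rules | Least ratio | Attained by |
|---|---|---|
| Deterministic, reading only the action probabilities | $K^n$ | determinisation |
| Deterministic, reading also the dynamics | $n(m-1)+1$ | the heaviest rule |
| Randomised, reading also the dynamics | $2$ | the sampling rule |

*The first two rows also hold for general polytopes.*

*Proof.* The upper bounds follow from Theorem 2(a) and from Proposition 1, since $\mathrm{OPT}\le\mathrm{OPT}_1$.

*First row.* Give the rule the uniform policy on $n$ decision states and three absorbing states. Name the actions so that it returns $a_1$ at every $s_i$. The construction leading to (11) also works for $p=1/m$, where $\pi_p$ is the uniform policy. On this instance the rule returns $\pi_1$. Letting $\delta\to0$ and $\varepsilon\to0$ gives $K^n$.

*Second and third rows.* Let $L=n(m-1)+1$, and let $X$ be given by Lemma 3(b) for the uniform vector $w$. Apply Lemma 2(b) to the list of all coordinate permutations of the two vectors that span the segments of $X$. This gives one Exit chain in which every coordinate permutation of $X$ is realised by a box.

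All these instances have the same dynamics and the same unique optimal policy, whose frequency is $\sum_jf^j/L$. They all satisfy $1\le\mathrm{OPT}_1\le1+\delta$. A rule therefore receives the same input on all of them.

A deterministic rule returns a policy with a fixed frequency $f^j$. Choose a permutation that gives $j$ the role of alternative $0$. The output then has maximum regret at least $1/w_0=L$.

For a randomised rule, draw the permutation uniformly at random. Every fixed $f^j$ then has expected maximum regret $\sum_lM_X[l]/L\ge2$. Hence, for some permutation, the expected maximum regret of the output is at least $2$.

In both cases, divide by $1+\delta$ and let $\delta\to0$. $\square$

## 6. Conclusions

We determined the highest possible ratio between the maximum regrets of the determinised policy and the optimal deterministic policy. It is exponential in the number of states, and it remains so when any number $k<m$ of actions is kept per state. These are worst-case results, obtained with specially chosen rewards, and they are compatible with the small ratios observed on random instances in [1]. Splitting the visitation frequency avoids the exponential loss with at most $n(m-1)+1$ policy evaluations.

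Two refinements remain open. For boxes and a fixed total number of states, Theorem 1 locates the supremum only within an interval of length one. For $k\ge2$, our matching lower bound uses general polytopes rather than boxes.
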